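# On the number of local optimisations needed for mode jumping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mode jumping Metropolis-Hastings algorithms locate the modes of a target density by local optimisation from random starting points. A mode can hold almost all the probability and still attract an exponentially small fraction of the starts. The convergence results available for these algorithms do not show that such a mode is found in reasonable time.

We determine the number of optimisations needed, up to logarithmic factors, for the following class of densities on $\Re^n$. The density is bounded below by a standard Gaussian bump centred at each mode. On the attraction area of mode $i$ it is bounded above by a Gaussian bump whose covariance matrix $\Sigma_i$ is reported by the optimiser. Let $V$ be a known bound on $\sum_i(\det\Sigma_i)^{1/2}$. Assume that the optimiser rarely fails, and that the modes lie within a known radius $R$ and are at least a constant times $\ln(V/\varepsilon)$ standard deviations apart. We define a move in which the forward and backward optimisations start close to each other. The resulting adaptive chain reaches total variation distance $\varepsilon$ after a number of optimisations and density evaluations equal to $V$ times a polynomial in $\ln(VR/\varepsilon)$. No mixture form, convexity or mixing within modes is assumed. The dimension enters only through $V$, which can be exponentially large. Conversely, for every list of matrices $\Sigma_i$, any algorithm needs of order $\sum_i(\det\Sigma_i)^{1/2}$ queries on some target in the class that has modes of these shapes and one further mode.

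*Key words:* Markov chain Monte Carlo, mode jumping, local optimisation, adaptation, attraction area, query complexity

## 1 Introduction

A common way to sample from a multi-modal density $\pi(x)$ is to locate its modes by optimisation and propose new states near them. Gelman and Rubin (1992) run the optimisations before the simulation. Tjelmeland and Hegstad (2001) place a forward and a backward optimisation inside each Metropolis-Hastings step. Tjelmeland and Eidsvik (2002) combine the two ideas and let the optimisation results update the proposal distribution. Later work has developed such adaptive schemes further (Pompe et al., 2020) and has analysed proposals built from given modes (Egéa et al., 2026).

All these methods depend on finding the modes. Tjelmeland and Eidsvik (2002) illustrate the difficulty with a narrow mode whose attraction area is reduced by wider neighbours. They also point out that their convergence theorem guarantees no gain from the adaptation. This leaves open how many optimisations are needed, and where they should be started.

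We answer both questions when $\pi$ has the Gaussian lower and upper bounds of Section 2, the optimiser rarely fails, and the high modes are separated by a logarithmic number of standard deviations. Up to logarithmic factors, the worst-case cost is the total volume $V$ of the modes, measured in units of the narrowest mode that the lower bound allows. The sizes of the attraction areas play no part, and the distances between modes enter only through a logarithm. The algorithm has to be given bounds on $V$ and on the location of the modes, and we count each optimisation as one unit of cost.

The closest guarantees concern tempering. Woodard et al. (2009a,b) give conditions for rapid and for slow mixing, and Son (2026) proves bounds polynomial in the inverse temperature for a fixed regular potential. Ge et al. (2018) treat mixtures of translates of one strongly log-concave density, at a cost polynomial in the dimension, the distances and the inverse of the smallest weight. They also prove an exponential lower bound for a perturbed mixture of two Gaussians of different widths. Their upper bound allows overlapping components and shapes far from Gaussian, so it is not contained in ours. Our result needs no mixture form, lets each mode have its own shape, and is tight up to logarithms for every list of shapes. If only smoothness and a bounded second moment are assumed, the cost is a power of that moment with exponent proportional to $n$ (He and Zhang, 2025).

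A related problem is to recover a point set from exact nearest neighbour queries (Prabhu and Woodruff, 2024; Black and So, 2026). Black et al. (2026) obtain a quasi-polynomial bound on the hypercube by sampling at several scales around the points already found. Perturbing a mode and optimising again is also the basic step of basin hopping (Wales and Doye, 1997).

Section 2 sets out the assumptions and shows why independent starts fail. Section 3 defines the new move and bounds the time it needs to find a mode. Section 4 turns it into an adaptive sampler and gives the lower bound. Three examples follow in Section 5 and some remarks in Section 6. The longer proofs are in the appendices.

## 2 Target distribution and optimiser

Let $h(x)$ be an unnormalised version of the density $\pi(x)$ on $\Re^n$. We write $\mathrm N(\mu,\Sigma)$ for a Gaussian distribution and for its density, $|\cdot|$ for the Euclidean norm, and $\|\nu-\pi\|=\sup_A|\nu(A)-\pi(A)|$. Constants hidden in $O(\cdot)$ are absolute.

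### 2.1 Attraction areas and volume

We describe the optimiser by a measurable map $\iota:\Re^n\to\{0,1,\ldots,K\}$. If $\iota(\varphi)=i\ge1$, the optimiser started at $\varphi$ returns a point $\mu_i$, called a mode, and a symmetric matrix $\Sigma_i\succeq I$. The modes are distinct. If $\iota(\varphi)=0$, it reports failure. For $i\ge 1$ the set $B_i=\{\varphi:\iota(\varphi)=i\}$ is the attraction area of mode $i$, and $B_0$ is the failure set. The matrix $\Sigma_i$ may be an inflated inverse Hessian, or simply a known bound common to all modes. Put

$$|v|_i^2=v^T\Sigma_i^{-1}v,\qquad g_i(x)=h(\mu_i)\exp\{-|x-\mu_i|_i^2/2\}.$$

We assume that the following holds for some $\Delta\ge0$.

**(C1)** $h(x)\ge e^{-\Delta}h(\mu_i)\exp\{-|x-\mu_i|^2/2\}$ for all $x\in\Re^n$ and $i\ge1$.

**(C2)** $h\le e^{\Delta}g_i$ on $B_i$ for each $i\ge1$, and $h\le e^\Delta\sum_ig_i$ on $B_0$.

Condition (C1) excludes arbitrarily narrow peaks and fixes the unit of length. It holds with $\Delta=0$ if the modes are critical points and $\nabla^2(-\ln h)\preceq I$. Any other positive definite bound on the Hessian reduces to this one by a linear change of variables. Condition (C2) asks for Gaussian decay from a mode within its own attraction area. The attraction areas need not be convex or connected.

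The *volume* and the *depth* of mode $i$ are

$$H_i=(\det\Sigma_i)^{1/2}\ge1,\qquad d_i=\ln\frac{\max_jh(\mu_j)}{h(\mu_i)}.$$

The algorithm is given $\Delta$ and numbers $V$ and $R$ such that

$$V\ge\sum_{i=1}^KH_i,\qquad R\ge\max\{1,|\mu_1|,\ldots,|\mu_K|\}. \tag{1}$$

In particular $K\le V$. We write $L=\ln(32V)$.

### 2.2 Independent starting points

Starts drawn independently from a fixed distribution can fail when $V$ is small, as Ge et al. (2018) also observe. For a simple example, let $e^b=200n$, $s^2>b$ and $z\in\{-2s,2s\}^n$. Let $h$ be the maximum of $e^b\exp\{-|x-z|^2/2\}$ and the $2n$ functions $\exp\{-|x-z\pm2s\mathbf e_k|^2/2\}$, where the $\mathbf e_k$ are the coordinate vectors. One Newton step for $\ln h$ returns the centre of the largest function. With this optimiser, (C1) and (C2) hold with $\Delta=0$ and $V=2n+1$.

The attraction area of $z$ is a cube with half-side $s+b/(2s)<2s$, and it holds at least 99% of the probability. The cubes for the $2^n$ possible values of $z$ are disjoint. Any fixed starting distribution therefore gives one of them probability at most $2^{-n}$. For $s$ a large multiple of $\ln(2n)$, Theorem 2 below samples each of these targets to a fixed accuracy with $O(n\ln^5(2n))$ optimisations.

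## 3 Coupled mode jumping proposals

Fix $t_0\ge1$ and define scales

$$t_k=t_0(1+\delta)^k,\qquad \delta=\frac1{56L}.$$

Let $\ell$ be the smallest positive integer with $t_\ell\ge64R^2$, so that $\ell=O(L\ln(2R))$. A *coupled move* from mode $i$ consists of the following steps.

1. Draw $k$ uniformly from $\{0,\ldots,\ell-1\}$ and put $t=t_k$.
2. Draw $\varphi_1\sim\mathrm N(\mu_i,t\Sigma_i)$ and then $\varphi_2\sim\mathrm N(\varphi_1,\delta tI)$.
3. Optimise from both points. If one run ends in mode $i$ and the other in a mode $j\ne i$, move to $j$ with probability
$$\min\left\{1,\exp\left(\frac{|\varphi_1-\mu_i|_i^2-|\varphi_1-\mu_j|_j^2}{2t}\right)\right\}. \tag{2}$$
In all other cases stay at $i$.

Let $P$ be the resulting transition matrix on $\{1,\ldots,K\}$. As in Tjelmeland and Hegstad (2001), one optimisation proposes a mode and the other makes the reverse move possible. The difference is that the two starts are close together. A jump occurs when they fall on opposite sides of a boundary between attraction areas, and the same pair of starts then serves in both directions.

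Put $T=\lceil400V\ell^2\rceil$. The *search chain* on $\{0,\ldots,K\}$ does the following in each iteration. With probability $1/T$ it restarts at $\iota(\varphi)$, where $\varphi\sim\mathrm N(0,t_\ell I)$. Otherwise it makes a coupled move, or stays put if it is in state $0$. An iteration uses at most two optimisations.

We need failures to be rare.

**(C3)** $\mathrm N(\mu_a,tI)$ gives $B_0$ probability at most $1/(16(\ell+1))$ for all $a\ge1$ and $t\ge t_0$.

This is automatic when $B_0$ has measure zero. Finally, define the set of modes close to mode $a$ by

$$\mathcal N_a=\{j\ge1:\ |\mu_a-\mu_j|_j\le6\sqrt{t_0L}\}.$$

**Theorem 1** *For the chains defined above:*

*(a) $H_iP_{ij}=H_jP_{ji}$ for all $i,j\ge1$, for any target and any optimiser.*

*(b) Assume (C1)-(C3) and let $d_a+2\Delta\le t_0$. Let $\tau_a$ be the first time the search chain is in $\mathcal N_a$. For any initial state and any positive integer $r$,*
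$$\mathrm E[\tau_a]\le3T\qquad\text{and}\qquad\Pr(\tau_a>6rT)\le2^{-r}.$$

*(c) Assume (C1)-(C3), and that $d_a+2\Delta\le t_0$ and $\mathcal N_a=\{a\}$ for every $a$. Then the spectral gap of $P$ is at least $1/T$.*

The proof is in Appendix A. Its main idea is to start a Brownian motion at $\mu_a$ and record the attraction area it occupies at the times $t_0,\ldots,t_\ell$. This gives a random path from $\mathcal N_a$ to a state distributed almost like a restart. By (C1) and (C2), a mode can attract a point of this path only if its own proposal distribution covers that point. Thus the modes that hide $a$ are also the ones from which the chain can approach it.

Bounding a reversible chain through paths is a classical method (Diaconis and Stroock, 1991). Paths up a ladder of scales appear in Woodard et al. (2009a) and Ge et al. (2018). The scale-independent mode weights in (a) are in the spirit of Tawn et al. (2020).

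## 4 An adaptive chain and its optimality

### 4.1 Convergence

Let $S_m$ be the set of modes visited by the search chain up to iteration $m$, and define

$$g(x|S_m)\propto\sum_{i\in S_m}g_i(x).$$

For $0<\varepsilon\le1/2$ put

$$\Lambda=L+2\Delta+\ln(1/\varepsilon),\quad t_0=3\Lambda,\quad N_1=6T\lceil\log_2(4V/\varepsilon)\rceil,\quad N_2=\lceil4Ve^{2\Delta}\ln(2/\varepsilon)\rceil .$$

Run the search chain for $N_1$ iterations, and draw $x_{N_1}\sim\mathrm N(\mu,I)$ with $\mu$ the highest mode visited. In each later iteration $m$, advance the search chain and obtain $x_m$ from $x_{m-1}$ by a Metropolis-Hastings step with independent proposal $g(\cdot|S_m)$. As long as no mode has been visited, leave $x$ at an arbitrary value.

The search chain never looks at $x$. This is the adaptation structure of Tjelmeland and Eidsvik (2002): conditionally on the search, each update of $x$ leaves $\pi$ invariant.

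**Theorem 2** *Assume (C1)-(C3), and that*
$$|\mu_a-\mu_j|_j\ge11\Lambda\quad\text{whenever } d_a\le2\Lambda\text{ and }j\ne a. \tag{3}$$
*Then the law of $x_m$ is within total variation distance $\varepsilon$ of $\pi$ for all $m\ge N_1+N_2$, and*
$$N_1+N_2=O\left(V\left\{L^2\ln^2(2R)+e^{2\Delta}\right\}\ln(V/\varepsilon)\right). \tag{4}$$
*If all modes have depth at most $2\Lambda$, the conclusion holds for any choice of $x_{N_1}$.*

Appendix B gives the proof. No lower bound on the weights of the modes is needed. Modes of large depth may remain undiscovered, since they carry little probability.

### 4.2 A lower bound for all algorithms

Let a *query* at $x$ return $h(x)$, all derivatives of $h$ that exist at $x$, and the output of the optimiser started at $x$.

**Theorem 3** *Let $\Sigma_1,\ldots,\Sigma_K\succeq I$ be arbitrary, put $V=\sum_{i=1}^KH_i$, and let $s\ge\ln(100V)$. There is a family of targets with optimisers that has the following properties.*

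*(a) Each member has $K+1$ modes, with matrices $\Sigma_1,\ldots,\Sigma_K$ and $I$. It satisfies (C1) and (C2) with $\Delta=0$ and $B_0=\emptyset$. Moreover, $|\mu_a-\mu_j|_j\ge s$ for $a\neq j$, and $|\mu_a|\le8000sV^4$.*

*(b) Suppose a randomised algorithm makes at most $N$ queries and, for every member, outputs a point whose law is within total variation distance $1/2$ of $\pi$. Then $N\ge V/25-1$. The same bound holds if it instead outputs the highest mode with probability at least $1/2$.*

Take $\varepsilon=1/2$, use $V+1$ as the volume bound in (1), and let $s=11\Lambda$. Theorem 2 then samples every member with $O(V\ln^5(2V))$ queries. So the linear dependence on volume in (4) cannot be improved, for any dimension and any list of shapes.

The proof is in Appendix C. Hiding a narrow mode under a wide one is the idea of Ge et al. (2018), and the use of distant copies is as in Black and So (2026). The sharp bound comes from giving the hidden mode a random position for which its Gaussian, averaged over the position, equals the Gaussian of the mode that hides it.

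## 5 Examples

### 5.1 Gaussian mixtures with a common covariance

Let

$$h(x)=\sum_{i=1}^Kw_i\exp\{-|x-m_i|^2/2\},\qquad|m_i-m_j|\ge s\ \text{ for } i\ne j.$$

We use the EM map $F(x)=x+\nabla\ln h(x)$. The optimiser reports failure if $\operatorname{div}F>s^2/200$ at the starting point. Otherwise it iterates $F$ and returns the limit together with the matrix $(1+1/n)I$.

**Corollary 1** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le 1/2$, $w_i\in[\varepsilon,1]$ and $|m_i|\le R-1$, and put $\Lambda_0=\ln(2KnR/\varepsilon)$. If $s\ge C\Lambda_0^{3/2}$, the assumptions of Theorem 2 hold with $\Delta=1$ and $V=2K$. The chain reaches distance $\varepsilon$ after $O(K\Lambda_0^5)$ optimisations and density evaluations.*

The proof is in Appendix D. It also shows that after one step the EM iteration contracts by a factor at most $1/(2n)$, so the optimisations are short.

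### 5.2 Smooth targets with non-degenerate modes

Let $U$ be twice continuously differentiable, with $\nabla^2U\preceq I$ and $\liminf_{|x|\to\infty}U(x)/|x|^2>0$. Suppose it has finitely many critical points, all non-degenerate. Take $h=e^{-U}$ and use gradient flow as the optimiser. By the stable manifold theorem, the set $B_0$ of points that do not flow to a local minimum has measure zero.

For each local minimum $\mu_i$ there is a finite $\kappa_i\ge1$ such that

$$U(x)-U(\mu_i)\ge|x-\mu_i|^2/(2\kappa_i)\quad\text{on }B_i.$$

Such a bound holds in a small ball around $\mu_i$ by non-degeneracy, and for large $|x|$ by the growth condition. From any other point of $B_i$ the flow descends through the boundary of the ball, so $U(x)-U(\mu_i)$ is bounded away from zero there.

Hence (C1)-(C3) hold with $\Delta=0$ and $\Sigma_i=\kappa_iI$, the bound on $B_0$ following by continuity. The total volume is $\sum_i\kappa_i^{n/2}$. For $e^{-\beta U}$, written in the variable $\sqrt\beta x$, the volume is unchanged and distances are multiplied by $\sqrt\beta$. Condition (3) therefore holds for all large $\beta$. Theorem 2 thus covers every such potential at low temperature, provided bounds on the $\kappa_i$ are supplied.

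### 5.3 Approximate nearest neighbours

Let $\mu(\cdot)$ be a fixed measurable map from $\Re^n$ to an unknown set $\{\mu_1,\ldots,\mu_K\}$. Suppose that $|x-\mu(x)|\le c\min_j|x-\mu_j|$ for some $c\ge 1$. Then $h(x)=\exp\{-|x-\mu(x)|^2/(2c^2)\}$ satisfies (C1)-(C3) with $\Delta=0$, $\Sigma_i=c^2I$ and $V=Kc^n$, and all depths are zero.

Given a lower bound on the distances between the points, rescale so that they exceed $6c\sqrt L$, and let $R$ satisfy (1) after rescaling. With $t_0=1$, Theorem 1(b) recovers the whole set with probability $1-\varepsilon$ from

$$O\left(Kc^nL^2\ln^2(2R)\ln(2K/\varepsilon)\right)$$

queries. Black and So (2026) ask what can be done with approximate nearest neighbour oracles. This gives an answer when queries may be placed anywhere in $\Re^n$, whereas they confine queries to a compact domain.

## 6 Closing remarks

For targets satisfying (C1)-(C3) and (3), with $\Delta$ bounded, the worst-case cost of finding the high modes and sampling is the total volume $V$, up to logarithmic factors. Small attraction areas are not in themselves an obstacle, since coupling the two optimisations overcomes them. What cannot be avoided is the search for a narrow mode under a wide one.

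The results have limits. The volume is exponential in $n$ when an upper bound in (C2) is wider than the lower bound in (C1) by a fixed factor in every direction. Theorem 3 shows that only further assumptions can remove this cost. The optimiser must report matrices for which (C2) holds, and an uninflated inverse Hessian need not do so. We have treated optimisations as exact and have not tuned the constants or the logarithmic factors. Without (3), Theorem 1 still finds a mode close to each high mode, but we make no claim about sampling.

## Appendix A

Here we prove Theorem 1. Put

$$\psi_i^t(\varphi)=H_i\,\mathrm N(\mu_i,t\Sigma_i)(\varphi)=(2\pi t)^{-n/2}\exp\{-|\varphi-\mu_i|_i^2/(2t)\}.$$

The probability (2) equals $\min\{1,\psi_j^t(\varphi_1)/\psi_i^t(\varphi_1)\}$. For $i\ne j$ we therefore have

$$H_iP_{ij}=\frac1\ell\sum_{k=0}^{\ell-1}\iint_{\{\iota(\varphi_1),\iota(\varphi_2)\}=\{i,j\}}\min\{\psi_i^{t_k}(\varphi_1),\psi_j^{t_k}(\varphi_1)\}\,\mathrm N(\varphi_1,\delta t_kI)(\varphi_2)\,\mathrm d\varphi_1\mathrm d\varphi_2. \tag{5}$$

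This is symmetric in $i$ and $j$, which proves (a). The corresponding Dirichlet form is

$$\mathcal E(f)=\sum_{1\le i<j\le K}H_iP_{ij}(f(i)-f(j))^2=\sum_{i=1}^KH_if(i)\,(f-Pf)(i).$$

Let $\nu$ be the law of the state after a restart.

**Lemma 1** *Under the assumptions of Theorem 1(b), every $f:\{0,\ldots,K\}\to[0,1]$ that vanishes on $\mathcal N_a$ satisfies*
$$\mathrm E_\nu[f]\le\frac3{16}+5\ell\sqrt{\mathcal E(f)}.$$

*Proof.* For $j\ge1$ put $v_j=\mu_j-\mu_a$ and $M_j=I-\Sigma_j^{-1}$, so that $0\preceq M_j\prec I$. Put $u_j=\Sigma_j^{-1}v_j/|v_j|_j$ for $j\ne a$, and $u_a=0$. Then $|u_j|\le1$. Define

$$G_j(w)=|w-v_j|_j^2-|w|^2=|v_j|_j^2-2|v_j|_j\,u_j^Tw-w^TM_jw,$$

$$Y(w)=\max_{j\ge1}\left\{w^TM_jw+(u_j^Tw)^2\right\}.$$

Each $G_j$ is concave.

*Step 1: the modes that can attract a point.* Suppose $\iota(\mu_a+w)=j\ge1$. Condition (C1) for $a$ and condition (C2) for $j$ give $G_j(w)\le2(d_a+2\Delta)\le2t_0$. Since $2|v_j|_ju_j^Tw\le|v_j|_j^2/2+2(u_j^Tw)^2$, we obtain

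$$G_j(w)\le2t_0\qquad\text{and}\qquad|v_j|_j^2\le4t_0+4Y(w). \tag{6}$$

Put $b=-\nabla G_j(w)/2=M_jw+\Sigma_j^{-1}v_j$. Then

$$b^Tw\le w^TM_jw+(u_j^Tw)^2+|v_j|_j^2/4\le2Y(w)+t_0 .$$

Since $M_j^2\preceq M_j$ and $\Sigma_j^{-2}\preceq\Sigma_j^{-1}$, we also have $|b|^2/2\le w^TM_jw+|v_j|_j^2\le5Y(w)+4t_0$. Hence

$$b^Tw+|b|^2/2\le7Y(w)+5t_0. \tag{7}$$

*Step 2: a moment bound.* Let $Z\sim\mathrm N(0,I)$. Because $1-m/2\ge\sqrt{1-m}$ on $[0,1]$,

$$\mathrm E\,e^{Z^TM_jZ/4}=\det(I-M_j/2)^{-1/2}\le\det(I-M_j)^{-1/4}=H_j^{1/2}.$$

Also $\mathrm E\,e^{(u_j^TZ)^2/4}\le\sqrt2$. Let $W_t$ be standard Brownian motion in $\Re^n$. Applying the Cauchy-Schwarz inequality for each $j$ and summing over $j$ gives

$$\mathrm E\exp\{Y(W_t)/(8t)\}\le\sum_j(2H_j)^{1/4}\le2V\qquad\text{for all }t>0. \tag{8}$$

*Step 3: comparing a Brownian step with a coupled move.* Put $X_k=\mu_a+W_{t_k}$ and $J_k=\iota(X_k)$. Let $A_k$ be the event that $J_k$ and $J_{k+1}$ are both non-zero. On $A_k$ define

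$$\rho_k=\frac{\mathrm N(\mu_a,t_kI)(X_k)}{\min\{\psi^{t_k}_{J_k}(X_k),\psi^{t_k}_{J_{k+1}}(X_k)\}}=\max_{j\in\{J_k,J_{k+1}\}}\exp\{G_j(W_{t_k})/(2t_k)\}.$$

We claim that

$$\mathrm E[\rho_k;A_k]\le25. \tag{9}$$

By (6), the term with $j=J_k$ is at most $e$. For the other term, write $t=t_k$, $t'=t_{k+1}$ and $\theta=\delta/(1+\delta)$. Condition on $W_{t'}=w$, which determines $j=J_{k+1}$, and suppose $j\ge1$. The Brownian bridge formula gives $W_t=(1-\theta)w+\sqrt{\theta t}\,Z$ with $Z\sim\mathrm N(0,I)$. By concavity and (6),

$$G_j(W_t)\le G_j(w)-2b^T(W_t-w)\le2t_0+2\theta b^Tw-2\sqrt{\theta t}\,b^TZ .$$

We integrate over $Z$ and use (7), $\theta/t=\delta/t'$ and $7\delta=1/(8L)$. This gives

$$\mathrm E\left[e^{G_j(W_t)/(2t)}\,\middle|\,W_{t'}=w\right]\le\exp\left\{1+\frac\delta{t'}\left(7Y(w)+5t_0\right)\right\}\le\exp\left\{2+\frac{Y(w)}{8t'L}\right\}.$$

By (8) and Jensen's inequality, the expectation of the last expression is at most $e^2(2V)^{1/L}\le e^3$. As $e+e^3<25$, (9) follows.

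*Step 4: summing along the path.* Let $D_k=|f(J_{k+1})-f(J_k)|$ on $A_k$, and $D_k=0$ otherwise. The pair $(X_k,X_{k+1})$ has density $\mathrm N(\mu_a,t_kI)(\varphi_1)\,\mathrm N(\varphi_1,\delta t_kI)(\varphi_2)$. Equation (5) thus gives

$$\sum_{k<\ell}\mathrm E[D_k^2/\rho_k;A_k]=\ell\,\mathcal E(f).$$

By the Cauchy-Schwarz inequality and (9),

$$\sum_{k<\ell}\mathrm E[D_k]\le\sqrt{\ell\,\mathcal E(f)}\,\sqrt{25\ell}=5\ell\sqrt{\mathcal E(f)}.$$

By (C3), the probability that one of $J_0,\ldots,J_\ell$ is zero is at most $1/16$. By (8), $\Pr(Y(W_{t_0})>8t_0L)\le2Ve^{-L}=1/16$. Outside these two events, (6) gives $|v_{J_0}|_{J_0}^2\le36t_0L$. Then $f(J_0)=0$, and so $f(J_\ell)\le\sum_kD_k$. Therefore

$$\mathrm E[f(J_\ell)]\le1/8+5\ell\sqrt{\mathcal E(f)}.$$

Finally, Pinsker's inequality gives $\|\mathrm N(\mu_a,t_\ell I)-\mathrm N(0,t_\ell I)\|\le R/(2\sqrt{t_\ell})\le1/16$. Hence $\mathrm E_\nu[f]\le\mathrm E[f(J_\ell)]+1/16$. $\square$

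To prove (b), let $q(i)$ be the probability that the search chain started at $i$ is in $\mathcal N_a$ at some time before the next restart. Then $q=1$ on $\mathcal N_a$, and $q=(1-1/T)Pq$ on the other modes. For $f=1-q$ this gives

$$\mathcal E(f)=\sum_{i\ge1,\ i\notin\mathcal N_a}H_if(i)\frac{(Pq)(i)}T\le\frac VT\le\frac1{400\ell^2}.$$

Lemma 1 now yields $\mathrm E_\nu[q]\ge1-3/16-1/4>1/2$.

The stretches between successive restarts are independent and identically distributed. Each has mean length $T$ and visits $\mathcal N_a$ with probability at least $1/2$. The first restart also takes mean time $T$, so Wald's identity gives $\mathrm E[\tau_a]\le3T$ from any state. Thus $\Pr(\tau_a>6T)\le1/2$ from any state, and the tail bound follows from the Markov property.

For (c), take a non-constant $f$ on $\{1,\ldots,K\}$, scaled to have minimum $0$ and maximum $1$, and put $f(0)=0$. Apply Lemma 1 to $f$ and to $1-f$, and add the results. We get $1\le3/8+10\ell\sqrt{\mathcal E(f)}$, so $\mathcal E(f)\ge1/(256\ell^2)$. Since $\min_c\sum_iH_i(f(i)-c)^2\le V/4$, the spectral gap is at least $1/(64V\ell^2)\ge1/T$.

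## Appendix B

Here we prove Theorem 2. Scale $h$ so that $\max_ih(\mu_i)=(2\pi)^{-n/2}$. Then $\int g_i=H_ie^{-d_i}$, and (C1) and (C2) give

$$e^{-\Delta}\le\int h\le e^\Delta V,\qquad\pi\le e^{2\Delta}\sum_ig_i. \tag{10}$$

Call mode $a$ *high* if $d_a\le2\Lambda$. For a high mode, $d_a+2\Delta\le t_0$. Since $6\sqrt{t_0L}\le6\sqrt3\,\Lambda<11\Lambda$, condition (3) gives $\mathcal N_a=\{a\}$. By Theorem 1(b) and $K\le V$, the set $S_{N_1}$ contains all high modes with probability at least $1-\varepsilon/4$. Condition on a whole trajectory of the search chain with this property.

Let $\bar g$ be the sum of the $g_i$ over the high modes, and $r$ the sum over the other modes. Put $E=\{x:r(x)\le\bar g(x)\}$ and $\omega=Ve^{2\Delta}$. By (10), $\pi\le2e^{2\Delta}r$ outside $E$. Hence

$$\omega\,\pi(E^c)\le2\omega^2e^{-2\Lambda}=2(\varepsilon/32)^2\le\varepsilon/4. \tag{11}$$

On $E$ we have $\pi\le2e^{2\Delta}\bar g$. For $m\ge N_1$ we have $g(\cdot|S_m)\ge\bar g/V$, so $g(\cdot|S_m)\ge\pi/(2\omega)$ on $E$. For $x,y\in E$, the density of an accepted move from $x$ to $y$ is therefore

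$$\min\left\{g(y|S_m),\ \pi(y)\frac{g(x|S_m)}{\pi(x)}\right\}\ge\frac{\pi(y)}{2\omega}. \tag{12}$$

Let $\nu_m$ be the conditional law of $x_m$. The highest mode visited has depth zero, so (C1) and (10) give $\nu_{N_1}\le e^\Delta h\le\omega\pi$. Every later kernel preserves $\pi$, and hence $\nu_m\le\omega\pi$ for all $m\ge N_1$.

Put $z_m=\|\nu_m-\pi\|$. The positive and negative parts of $\nu_m-\pi$ both have mass $z_m$, and both are at most $\omega\pi$. By (11), each has mass at least $(z_m-\varepsilon/4)_+$ on $E$. By (12), their images under the next kernel both dominate the measure $(z_m-\varepsilon/4)_+\,\pi(\cdot\cap E)/(2\omega)$. As $\pi(E)\ge1/2$,

$$z_{m+1}\le z_m-\frac{(z_m-\varepsilon/4)_+}{4\omega}.$$

Thus $z_m\le\varepsilon/4+e^{-N_2/(4\omega)}\le3\varepsilon/4$ for $m\ge N_1+N_2$. Adding the probability $\varepsilon/4$ that the search misses a high mode gives the result. The bound (4) follows from the definitions.

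If all modes are high, then $E=\Re^n$. The bound $\nu_m\le\omega\pi$ is then not needed, and $x_{N_1}$ may be arbitrary.

## Appendix C

Here we prove Theorem 3. Put

$$b=\ln(100V),\qquad\sqrt t=200sV,\qquad\sigma=20V^2\sqrt t,\qquad\mu_j=j\sigma\mathbf e_1\quad(j=1,\ldots,K),$$

and let $h_0(x)=\max_{j\le K}\exp\{-|x-\mu_j|_j^2/2\}$. Choose an index $i$ with probability $H_i/V$. If $H_i\ge2$, draw $\zeta\sim\mathrm N(0,t(\Sigma_i-I))$. Otherwise put $\zeta=\sqrt t\,\mathbf e_1$. Set $\mu_*=\mu_i+\zeta$ and

$$h(x)=\max\left\{h_0(x),\ \exp\{b-|x-\mu_*|^2/2\}\right\}.$$

The optimiser returns the centre and matrix of the largest of the $K+1$ Gaussian pieces, as a Newton step would. Ties go to $\mu_*$, and otherwise to the smallest index. The attraction area $B_*$ of $\mu_*$ is closed. Outside it, queries to $h$ and to $h_0$ have the same answers.

*The family.* We keep the outcomes with $sV\le|\zeta|\le10V\sqrt t$. For these, all centres are at Euclidean distance at least $sV$ from each other, and have norm at most $2V\sigma=8000sV^4$. The eigenvalues of $\Sigma_j$ lie in $[1,V^2]$, so the separation in (a) holds. Since $s^2>2b$, each piece is strictly the largest at its own centre. Conditions (C1) and (C2) follow with $\Delta=0$, which proves (a).

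The new piece has integral $100V(2\pi)^{n/2}$, whereas $\int h_0\le V(2\pi)^{n/2}$. Hence $\pi(B_*)\ge0.99$.

An outcome is kept with probability at least $0.98$. This is clear when $H_i<2$. When $H_i\ge2$ we have

$$1\le\ln\det\Sigma_i\le\operatorname{tr}(\Sigma_i-I)\le\det\Sigma_i\le V^2.$$

Markov's inequality gives $\Pr(|\zeta|>10V\sqrt t)\le0.01$. With $\rho=sV$,

$$\Pr(|\zeta|<\rho)\le e^{1/2}\,\mathrm E\,e^{-|\zeta|^2/(2\rho^2)}=e^{1/2}\det\left(I+t(\Sigma_i-I)/\rho^2\right)^{-1/2}\le2\rho/\sqrt t=0.01 .$$

*One query.* We show that, without conditioning on the outcome being kept,

$$\Pr(x\in B_*)\le10/V\qquad\text{for every fixed }x. \tag{13}$$

Condition on $i$ and put $y=x-\mu_i$. If $x\in B_*$, then $|y-\zeta|^2\le2b+|y|_i^2$. When $H_i\ge2$, Gaussian convolution gives

$$\mathrm E\,e^{-|y-\zeta|^2/(2t)}=H_i^{-1}e^{-|y|_i^2/(2t)}.$$

Markov's inequality and $b\le t$ then give

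$$\Pr(x\in B_*\mid i)\le e^{b/t}/H_i\le e/H_i. \tag{14}$$

The bound $e/H_i$ is trivially valid when $H_i<2$.

Let $\mu_j$ be a point of $\mu_1,\ldots,\mu_K$ nearest to $x$ in Euclidean distance, and suppose $|i-j|\ge2$. The centres lie on a line with spacing $\sigma$, so

$$\gamma:=|y|^2-|x-\mu_j|^2\ge\sigma|y^T\mathbf e_1|\ge\sigma^2\ge4b.$$

Put $Q=|y|^2-|y|_i^2$. If $x\in B_*$, comparison with pieces $i$ and $j$ gives $|y-\zeta|^2\le2b+|y|^2-\max\{Q,\gamma\}$. This implies

$$y^T\zeta\ge\max\{Q,\gamma\}/4 .$$

For $\zeta=\sqrt t\,\mathbf e_1$ this is impossible, because $y^T\zeta\le\sqrt t\,\gamma/\sigma<\gamma/4$. For Gaussian $\zeta$, the variance of $y^T\zeta$ is $t\,y^T(\Sigma_i-I)y\le tV^2Q$. Chebyshev's inequality then bounds the probability by $16tV^2/\sigma^2\le1/V$.

At most three indices have $|i-j|\le1$, and for these we use (14). Averaging over $i$ gives $\Pr(x\in B_*)\le(3e+1)/V$, which proves (13).

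*Many queries.* Run the algorithm on $h_0$ with the same random numbers, and stop it with an arbitrary output if it attempts more than $N$ queries. Its queries and output form at most $N+1$ points, which are independent of $(i,\zeta)$. If none of them lies in $B_*$, the run on $h$ is identical and its output is outside $B_*$. By (13), the probability that the outcome is kept and the output on $h$ lies in $B_*$ is at most $10(N+1)/V$.

Under either hypothesis in (b), this probability is at least $0.98\times0.49>0.4$. Hence $N+1\ge V/25$.

## Appendix D

Here we prove Corollary 1. Let $p_j(x)=w_je^{-|x-m_j|^2/2}/h(x)$. Then $F(x)=\sum_jp_j(x)m_j$, and the Jacobian of $F$ is the covariance matrix of the $m_j$ under the weights $p_j(x)$. In particular,

$$\nabla^2(-\ln h)\preceq I,\qquad\operatorname{div}F(x)=\sum_jp_j(x)|m_j-F(x)|^2.$$

Put $\eta=K\varepsilon^{-1}s^2e^{-0.4s^2}$. For $C$ large enough, $\eta\le1/(2n)$.

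*The modes.* On the ball $|y-m_i|\le s/10$ we have $p_j(y)\le\varepsilon^{-1}e^{-0.4|m_j-m_i|^2}$ for $j\ne i$. Both $|F(y)-m_i|$ and the norm of the Jacobian are therefore at most $\eta$ on this ball. So $F$ is a contraction of the ball, and its fixed point $\mu_i$ satisfies $|\mu_i-m_i|\le\eta$. This is a critical point of $h$, so (C1) holds.

We have $h(\mu_i)\ge w_ie^{-\eta^2/2}$ and $|x-\mu_i|^2/(1+1/n)\le|x-m_i|^2+n\eta^2$. Hence

$$w_ie^{-|x-m_i|^2/2}\le e^{(n+1)\eta^2/2}g_i(x)\le e^{1/4}g_i(x). \tag{15}$$

Suppose $\operatorname{div}F(x)\le s^2/200$. By Markov's inequality, the centres within distance $s/10$ of $F(x)$ have total weight at least $1/2$. There can be only one such centre $m_i$. Thus $\iota(x)=i$ and $p_i(x)\ge1/2$. Since $2e^{1/4}<e$, (15) gives both parts of (C2) with $\Delta=1$.

Also $H_i=(1+1/n)^{n/2}<2$, and (3) holds for large $C$ because $\Lambda=O(\Lambda_0)$.

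*Failures.* Let $X=\mu_a+\sqrt tZ$ with $Z\sim\mathrm N(0,I)$ and $t\ge t_0$. Note that $t_0\ge\max\{1,\ln(K/\varepsilon)\}$. Put $v_j=m_j-m_a$, $p_j=p_j(X)$ and $\Xi=\max_{j\ne a}|Z^Tv_j|/|v_j|$, with $\Xi=0$ if $K=1$. Then

$$\ln p_j\le\ln(p_j/p_a)\le\ln(1/\varepsilon)+(1+\sqrt t\,\Xi)|v_j|-|v_j|^2/2\le\ln(1/\varepsilon)+(1+\sqrt t\,\Xi)^2-|v_j|^2/4 .$$

Multiply by $p_j$, sum over $j$, and use $\sum_jp_j\ln p_j\ge-\ln K$. This gives $\sum_jp_j|v_j|^2\le4t(2+\Xi)^2$. Gaussian integration by parts now yields

$$\mathrm E[\operatorname{div}F(X)]=t^{-1/2}\,\mathrm E\Big[\sum_jp_jZ^Tv_j\Big]\le2\,\mathrm E[\Xi(2+\Xi)]=O(\ln(2K)).$$

Hence $\Pr(X\in B_0)=O(\Lambda_0/s^2)$. Since $\ell=O(\Lambda_0^2)$ and $s^2\ge C^2\Lambda_0^3$, condition (C3) holds for large $C$. The stated cost follows from (4).
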